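# Nearsightedness of Matrix Stochastic Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix Stochastic Mirror Descent (SMD) with the Schatten-$p$ mirror, $1<p<2$, has been proposed as a substitute for nuclear norm minimization in matrix completion. We ask how far the influence of an observed entry travels through the graph of observations. We prove that changing the observations alters the completion at graph distance at least $R$ by a relative amount whose worst case is of order $R^{-\gamma(p)}$, where
$$\gamma(p)=\min\Big\{\frac{p}{2-p},\ \frac{2p-1}{2p-2}\Big\}.$$
No assumption is made on the dimensions, rank, sampling pattern or size of the change, and changing a single entry attains the rate. The two branches meet at $p=(7+\sqrt{17})/8$, and only there do our bounds differ, by a power of $\log R$. As $p\downarrow1$, the distance at which decay begins is of exact order $(p-1)^{-1/2}$.

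**Index Terms:** Stochastic Mirror Descent, Implicit Bias, Matrix Completion, Schatten Norms, Decay of Sensitivity

## I. Introduction

When many models fit the data, the optimizer decides what is predicted away from the data. For mirror descent on a linear model, started at the minimizer of the mirror $\psi$, the limit is the interpolator with the smallest value of $\psi$ [2], [3]. Akhtiamov, Ghane, Pooladzandi and Hassibi [1] developed this theory for the matrix iteration
$$\nabla\psi(W_{t+1})=\nabla\psi(W_t)-\eta\nabla\mathcal L_t(W_t).$$
They applied it to matrix completion, with a Schatten mirror of exponent $p=1.05$ standing in for the nuclear norm [4].

The two ends of the Schatten family use the data very differently. View the observed entries as the edges of a bipartite graph on rows and columns. For $p=2$, missing entries are set to zero and an observation affects nothing but itself. For $p=1$, one observation can determine predictions arbitrarily far away. We ask what happens in between: *how much can the output of Matrix SMD depend on observations at distance $R$?* The question matters for patterns of large diameter, such as bands and spatial networks.

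Decay of sensitivity has been studied for network flows by Rebeschini and Tatikonda [5], and for graph-structured nonlinear programs by Shin, Anitescu and Zavala [6]. Their exponential bounds concern sums of twice differentiable local terms, under strong convexity or second-order regularity. The Schatten mirror couples all entries and is not twice differentiable at singular matrices, and we show that exponential decay fails for it. Another line of work bounds the off-diagonal part of $f(Y)$ for a given sparse matrix $Y$ [7]–[9]. Our completion has this form, but $Y$ solves a global problem and can change everywhere when one observation does. The word *nearsightedness* comes from the analogous phenomenon in electronic structure [10].

We determine the worst-case decay exponent for every $1<p<2$. We know of no earlier bound of this kind that is uniform over sampling patterns. The proofs borrow the slowly varying twist of Mermin–Wagner arguments [11], the IMS localization formula [12], the absorption argument behind Keller–Osserman estimates [13], and the dimension counting used for harmonic functions [14]. The main new tool, Lemma 3, bounds all singular values of a distant block of a resolvent.

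## II. Notation and Problem Formulation

### A. The problem

Fix $1<p<2$, and put
$$q=\frac p{p-1}>2,\qquad \theta=1+\frac1q,\qquad f(x)=x|x|^{q-2}.$$
We write $\|\cdot\|_p$ for the Schatten norm and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ depend only on $p$ unless stated otherwise.

**Definition 1 (Completion).** A data set $(\Omega,\mathbf b)$ is a set of positions together with their values. Its *completion* is the unique minimizer of $\psi(W)=\frac1p\|W\|_p^p$ subject to $W=\mathbf b$ on $\Omega$.

We identify a matrix $W$ with its symmetric dilation $\begin{pmatrix}0&W\\W^T&0\end{pmatrix}$. This changes neither minimizers nor ratios of norms. Rows and columns become *vertices*, and $\Omega$ becomes a set of *edges*. By the KKT conditions, an interpolator $W$ is the completion if and only if
$$W=f(Y)\quad\text{for some }Y\text{ supported on }\Omega.\tag{1}$$
In that case $\|Y\|_q^q=\|W\|_p^p$.

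**Definition 2 (Influence).** Two data sets *disagree* on an edge if only one contains it, or if they assign it different values. Let $\rho(x)$ be the distance, in the graph $\Omega\cup\Omega'$, from the vertex $x$ to the nearest endpoint of such an edge. Let $Q_R$ be the coordinate projection onto $\{\rho\ge R\}$. For integers $R\ge1$, set
$$I_p(R)=\sup\frac{\|Q_R(W-W')\|_p}{\max(\|W\|_p,\|W'\|_p)}.$$
The supremum is over all dimensions and all pairs of data sets whose completions $W,W'$ are not both zero.

Thus $I_p(R)$ measures the joint change in all rows and columns at distance at least $R$ from the modified observations.

### B. Optimization Framework

**Definition 3 (Matrix SMD).** With squared loss and zero initialization, the iteration of [1] is
$$Y_0=0,\qquad W_t=f(Y_t),\qquad Y_{t+1}=Y_t-\eta\,\mathcal P_{\mathcal B_t\cap\Omega}(W_t-\mathbf b).$$
Here $\mathcal P$ keeps the indicated entries. The batches $\mathcal B_t$ are i.i.d. random sets that contain each position with the same probability $\pi_0>0$. Their normalization is absorbed into $\eta$.

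For small $\eta$, the iterates converge to the completion (Lemma 2).

### C. Mathematical Preliminaries

Let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be the singular values of $X$, padded with zeros, and let $n(X,t)$ count those exceeding $t$. We use the following standard facts [15]:
$$\sigma_{i+j-1}(X+X')\le\sigma_i(X)+\sigma_j(X'),\qquad \sigma_{i+j-1}(XX')\le\sigma_i(X)\sigma_j(X'),\tag{2}$$
$$|\operatorname{Tr}(X_1\cdots X_m)|\le\sum_i\sigma_i(X_1)\cdots\sigma_i(X_m).\tag{3}$$
We also use that pinching, which keeps only diagonal blocks, does not increase Schatten norms.

Given an integer-valued function $\rho$ on the vertices, let $P_j$ project onto the *layer* $\{\rho=j\}$, and let $Q_r=\sum_{j\ge r}P_j$. Functions on vertices are identified with diagonal matrices. Call a real symmetric $A$ *tridiagonal* if $P_iAP_j=0$ whenever $|i-j|>1$.

The blocks $K_j=P_jAP_{j-1}$ have disjoint row sets and disjoint column sets. Their sum is the average of $e^{-i\xi}e^{i\xi\rho}Ae^{-i\xi\rho}$ over $\xi\in[0,2\pi]$. Hence
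$$\sum_j\|K_j\|_q^q=\Big\|\sum_jK_j\Big\|_q^q\le\|A\|_q^q.\tag{4}$$

## III. Main Results and Applications

Put
$$\gamma=\min\Big\{\frac q{q-2},\frac{q+1}2\Big\}=\min\Big\{\frac p{2-p},\frac{2p-1}{2p-2}\Big\},\qquad p_c=\frac{7+\sqrt{17}}8\approx1.39.$$

**Theorem 1 (Sharp Decay of Influence).** *For every $p\in(1,2)\setminus\{p_c\}$ and every $R\ge1$,*
$$cR^{-\gamma}\le I_p(R)\le CR^{-\gamma}.$$
*For $p=p_c$, the same holds with the upper bound multiplied by $(\log 2R)^{\gamma/2}$. The lower bound is attained by changing one value, in a pattern with at most five observations per row and column.*

The next result makes the dependence on $p$ explicit and also covers the trajectory.

**Theorem 2 (Range of Influence).**

*(a) For all $1<p<2$ and $R\ge1$,*
$$I_p(R)\le\frac4{R\sqrt{p-1}}.$$

*(b) There is an absolute constant $c_0>0$ such that $I_p(R)\ge c_0$ whenever $R\sqrt{p-1}\le c_0$.*

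*(c) Run Matrix SMD on two data sets with the same batches. Suppose both runs stay in the ball $\|W\|_p\le L$ almost surely, and $\eta\le(p-1)L^{p-2}/4$. Then for every $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\|Q_R(W_t-W_t')\|_p^2\le\frac{32L^2}{(p-1)R^2}.$$

**Remark 1.** By Lemma 2, the hypotheses of (c) hold with $L=q\max(\|W\|_p,\|W'\|_p)$ for all sufficiently small $\eta$.

**Remark 2.** The exponent is not monotone in $p$. It increases from $1$ at $p=1^+$ to $(5+\sqrt{17})/4\approx2.28$ at $p_c$, and then decreases to $3/2$ at $p=2^-$. For the choice $p=1.05$ of [1], it equals $21/19$.

**Example 1 (Completing in pieces).** Delete edges so that the observation graph falls into pieces, run SMD separately on each piece, and put zeros between pieces. By (1), the result $W'$ is the completion of the reduced data set, so $\|W'\|_p\le\|W\|_p$. On the rows and columns at distance at least $R$ from the cuts, $W'$ therefore differs from the global completion by at most $I_p(R)\|W\|_p$. This holds however many pieces there are.

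**Example 2 (A band).** Observe the $n\times n$ all-ones matrix on a cyclic band of half-width $w\ge1$, with $R=n/(4w)$ an integer.

Nuclear norm minimization recovers it exactly. Indeed, the indicator of the band divided by $2w+1$ has a simple top singular value $1$, with constant singular vectors, and has inner product $n$ with every interpolator.

For $p>1$, take the rows $1,\dots,n/4$ and the columns $n/2+1,\dots,3n/4$. They are at distance more than $R$. Cut the graph at distance $R$ from these rows. By Example 1, this block of the completion has Frobenius norm at most $2nI_p(R)$, whereas the true block has norm $n/4$. The relative Frobenius error is thus at least
$$\frac14-\frac{32w}{n\sqrt{p-1}}.$$
Accurate recovery requires $p-1=O(w^2/n^2)$.

## IV. Proofs

This section proves the upper bounds. The lower bounds are in Section V.

Fix two data sets and replace $\rho$ by $\min(\rho,R)$. Their dual matrices $Y,Y'$ from (1) are tridiagonal. Put $Z=Y-Y'$ and $\Delta=W-W'$. If $\rho(x)\ge1$, then $xy$ is either an edge of neither data set or an edge on which they agree. Therefore
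$$Z_{xy}\Delta_{xy}=0\quad\text{whenever }\rho(x)\ge1.\tag{5}$$

### A. Divided Differences and Convergence

Let $A,B$ be real symmetric matrices with orthonormal eigenpairs $(\lambda_a,u_a)$ and $(\mu_b,v_b)$. Define a self-adjoint linear map $H=H_{A,B}$ on matrices by
$$H(u_av_b^T)=f^{[1]}(\lambda_a,\mu_b)\,u_av_b^T,\qquad f^{[1]}(x,y)=\frac{f(x)-f(y)}{x-y},\qquad f^{[1]}(x,x)=f'(x).$$
Evaluation in these bases gives
$$H(AX-XB)=f(A)X-Xf(B).\tag{6}$$
Treating equal and opposite signs separately gives
$$\tfrac12\max(|x|,|y|)^{q-2}\le f^{[1]}(x,y)\le(q-1)\max(|x|,|y|)^{q-2}.\tag{7}$$
In particular,
$$0\le\langle X,HX\rangle\le(q-1)\operatorname{Tr}\big(|A|^{q-2}XX^T+|B|^{q-2}X^TX\big).\tag{8}$$

**Lemma 1.** *Let $\|A\|_q,\|B\|_q\le1$ and $h=2(q-1)=2/(p-1)$. Then*
$$\|HX\|_p^2\le h\langle X,HX\rangle\le h^2\|X\|_q^2.$$

*Proof.* The second inequality follows from (8) and Hölder's inequality. For the first, Cauchy–Schwarz gives $\langle X',HX\rangle^2\le h\|X'\|_q^2\langle X,HX\rangle$ for every $X'$. ∎

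The convergence theorem of [1] assumes a globally strongly convex mirror. We record the standard argument for $\psi$ itself.

**Lemma 2.** *Let $W$ be the completion. For sufficiently small $\eta$, we have $\|W_t\|_p\le q\|W\|_p$ for all $t$, and $W_t\to W$ almost surely.*

*Proof.* Let $F(X)=\frac1q\|X\|_q^q-\langle X,W\rangle$. Then $F(0)=0$, and $F(X)\le0$ implies $\|f(X)\|_p\le q\|W\|_p$. The gradient $f(X)-W$ is Lipschitz on bounded sets, by (6) and (7). For small $\eta$, induction gives
$$F(Y_{t+1})\le F(Y_t)-\tfrac\eta2\|\mathcal P_{\mathcal B_t\cap\Omega}(W_t-W)\|_F^2.$$
Since $F$ is bounded below, $\sum_t\mathbb E\|\mathcal P_\Omega(W_t-W)\|_F^2<\infty$. Almost surely, every limit point of $W_t$ therefore interpolates and satisfies (1). ∎

### B. Proof of Theorem 2(a) and (c)

By scaling, assume $\|Y\|_q,\|Y'\|_q\le1$. Put $\chi=\rho/R$ and
$$\mathcal E(A,B)=\langle A\chi-\chi B,\ f(A)\chi-\chi f(B)\rangle,\qquad \Gamma=\sum_{x,y}\chi_x\chi_yZ_{xy}\Delta_{xy}.$$
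Expanding entrywise and symmetrizing in $x,y$ gives
$$\mathcal E(Y,Y')=\tfrac12\mathcal E(Y,Y)+\tfrac12\mathcal E(Y',Y')+\Gamma.$$
With $K_j=P_jYP_{j-1}$, inequality (4) yields
$$\mathcal E(Y,Y)=\sum_{x,y}(\chi_x-\chi_y)^2Y_{xy}W_{xy}=\frac2{R^2}\Big\langle\sum_jK_j,W\Big\rangle\le\frac2{R^2},$$
and the same holds for $Y'$. Now $\chi\Delta=(W\chi-\chi W')-(W\chi-\chi W)$. By (6) and Lemma 1,
$$\|\chi\Delta\|_p^2\le2h\big(\mathcal E(Y,Y')+\mathcal E(Y,Y)\big)\le\frac{8h}{R^2}+2h\Gamma.\tag{9}$$
By (5), $\Gamma=0$. Since $Q_R\chi=Q_R$, this proves (a).

For (c), rescale to $L=1$, so that $\eta\le1/(2h)$. The derivation of (9) did not use (5), so (9) holds for the iterates. Let $\Xi_t=\sum_{x,y}\chi_x\chi_y(Z_t)_{xy}^2$, so that $\Xi_0=0$. On edges with $\chi_x\chi_y>0$ the data agree, and hence
$$(Z_{t+1})_{xy}=(Z_t)_{xy}-\eta\mathbf 1_{xy\in\mathcal B_t}(\Delta_t)_{xy}.$$
Off the edges, $Z_t$ vanishes. Also $\sum\chi_x\chi_y\Delta_{xy}^2\le\|\chi\Delta\|_F^2\le\|\chi\Delta\|_p^2$. It follows that
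$$\mathbb E\Xi_{t+1}\le\mathbb E\Xi_t-2\eta\pi_0\mathbb E\Gamma_t+\eta^2\pi_0\mathbb E\|\chi\Delta_t\|_p^2.$$
Let $S=\sum_{t<T}\mathbb E\|\chi\Delta_t\|_p^2$. Summing over $t$ gives $\sum_{t<T}\mathbb E\Gamma_t\le\eta S/2$. Then (9) gives $S\le8hT/R^2+S/2$, which is (c). ∎

### C. Transmission Across Layers

The gain in the next lemma is the power $d^{-q-1}$ in place of $d^{-q}$. It produces the second branch of $\gamma$. Put $M=\lceil2q\rceil$.

**Lemma 3.** *Let $A$ be tridiagonal, $r\in\mathbb Z$ and $d\ge M$. There is a nonincreasing sequence $y_i\ge0$ with*
$$\sum_iy_i^q\le Cd^{-q-1}\sum_{r<j\le r+d}\|K_j\|_q^q$$
*such that the following holds. For every $s>0$ and every complex matrix $\Psi$ with $\|\Psi\|\le1$ and $Q_{r+1}(A-is)\Psi=0$,*
$$\sigma_i(Q_{r+d}\Psi)\le C\min(1,y_i/s)^q\quad\text{for all }i.$$

*Proof.* Put $e=\lfloor d/M\rfloor$ and
$$\bar y_k=\frac1d\Big(\frac1d\sum_{r<j\le r+d}\sigma_k(K_j)^q\Big)^{1/q}.$$
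Let $\mathcal S_a=\{u:\ u=Q_au,\ Q_{a+1}(A-is)u=0\}$. Since $A$ is tridiagonal, $Q_{a+e}$ restricts to a map $T_a:\mathcal S_a\to\mathcal S_{a+e}$. We claim that
$$\sigma_{6k-5}(T_a)^2\le C\bar y_k/s\qquad(r\le a\le r+d-e).\tag{10}$$

Suppose $\tau=\sigma_{6k-5}(T_a)>0$. Choose a matrix $U$ with $6k-5$ orthonormal columns in $\mathcal S_a$ such that $U^*Q_{a+e}U\succeq\tau^2I$. Write $U_j=P_jU$.

For $a<j\le a+e$, we have $Q_jAU=isQ_jU$ and $Q_jA=Q_jAQ_j+K_j$. Multiplying by $U^*$ and subtracting the adjoint gives
$$2is\,U^*Q_jU=U_j^*K_jU_{j-1}-(U_j^*K_jU_{j-1})^*.$$
Since $U^*Q_jU\succeq\tau^2I$, the inequalities (2) imply
$$s\tau^2\le\sigma_k(U_j)\,\sigma_k(U_{j-1})\,\sigma_k(K_j).\tag{11}$$
Moreover $\sum_j\sigma_k(U_j)^2\le\|U\|_F^2/k\le6$, so $\sum_j\sigma_k(U_j)\sigma_k(U_{j-1})\le6$. Take the geometric mean of (11) over $j$ and apply AM–GM:
$$s\tau^2\le\frac6e\Big(\frac1e\sum_{a<j\le a+e}\sigma_k(K_j)^q\Big)^{1/q}\le C\bar y_k.$$
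This proves (10).

The columns of $Q_r\Psi$ lie in $\mathcal S_r$. Composing $T_r,T_{r+e},\dots,T_{r+(M-1)e}$ and using (2), we obtain
$$\sigma_{6M(k-1)+1}(Q_{r+d}\Psi)\le\min\big(1,(C\bar y_k/s)^{M/2}\big).$$
Since $M/2\ge q$, we may take for $(y_i)$ the sequence that repeats each $\bar y_k$ exactly $6M$ times. ∎

We now express $f$ through resolvents. If $q$ is an even integer, $f$ is a polynomial of degree less than $q$. Otherwise, choose an integer $m$ with $2m<q<2m+2$. By a change of variables, $f(x)$ is a constant multiple of
$$\int_0^\infty s^{q-2}\frac{(x/s)^{2m+1}}{1+(x/s)^2}\,ds.$$
Let $G_A=G_A(s)=s(A-is)^{-1}$, so that $\|G_A\|\le1$. Polynomial division, and then taking divided differences, give a constant $\kappa\ne0$ such that
$$f(A)=\kappa\int_0^\infty s^{q-2}\big(\operatorname{Re}G_A+\text{poly}\big)\,ds,\qquad HX=-\kappa\int_0^\infty s^{q-3}\big(\operatorname{Re}(G_AXG_B)+\text{poly}\big)\,ds.\tag{12}$$
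Real parts are taken entrywise. The terms "poly" are linear combinations of $A^k$ and of $A^kXB^l$, respectively, with $k,l<q$ and coefficients depending only on $s$ and $q$.

**Lemma 4.** *Let $A,B$ be tridiagonal, with $\|A\|_q,\|B\|_q\le1$ and $Q_{r+1}(A-B)=0$. Then for all $d\ge1$,*
$$\|Q_{r+d}(f(A)-f(B))\|_p\le Cd^{-(q-1)\theta}.$$

*Proof.* We may assume $d\ge M$. Then $Q_{r+d}(A^k-B^k)=0$ for $k<q$. This settles the case of even $q$, and otherwise removes the polynomial terms in (12).

Lemma 3 applies to $\Psi=(G_A-G_B)/2$. For $\|X\|_q\le1$, inequality (3) gives
$$|\langle X,Q_{r+d}(f(A)-f(B))\rangle|\le C\sum_i\sigma_i(X)\int_0^\infty s^{q-2}\min(1,y_i/s)^q\,ds\le C\sum_i\sigma_i(X)y_i^{q-1}.$$
By Hölder's inequality and (4), this is at most $Cd^{-(q+1)(q-1)/q}$. ∎

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Put $\Phi=\varphi(\rho/d)$. When a diagonal matrix is composed with $H$, it acts by left multiplication. Define
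$$\beta=(q-2)\theta,\qquad\omega(d)=\sum_{\ell=1,2,4,\dots}\ell^{-\beta}\min(1,\ell/d)^2.$$
We have $\beta=2$ exactly when $p=p_c$. Summing the series gives
$$\omega(d)\asymp d^{-\min(2,\beta)}\quad(\beta\ne2),\qquad\omega(d)\asymp d^{-2}\log2d\quad(\beta=2).\tag{13}$$

**Lemma 5.** *Let $A,B$ be tridiagonal with $\|A\|_q,\|B\|_q\le1$. As maps from the Schatten-$q$ norm to the Schatten-$p$ norm,*
$$\|[\Phi,H]\|_{q\to p}\le C\sqrt{\omega(d)},\qquad\|[\Phi,[\Phi,H]]\|_{q\to p}\le C\omega(d).$$

*Proof.* Say that a linear map $T$ on matrices has *width* $w$ if $P_iTP_j=0$ whenever $|i-j|>w$.

*Step 1: maps of given width.* Extend $T$ to complex matrices, which changes its norm by at most a factor of two. The function $\xi\mapsto e^{i\xi\rho}Te^{-i\xi\rho}$ is a trigonometric polynomial of degree at most $w$ with constant norm. Bernstein's inequality gives
$$\|[e^{i\xi\rho},T]\|_{q\to p}\le w|\xi|\,\|T\|_{q\to p}.$$
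Write $\varphi'(u)=\int g(\xi)e^{i\xi u}d\xi$ with $g$ integrable. Then $[\Phi,T]=\int g(\xi)(i\xi)^{-1}[e^{i\xi\rho/d},T]\,d\xi$. Together with the trivial bound, this yields
$$\|[\Phi,T]\|_{q\to p}\le C\min(1,w/d)\|T\|_{q\to p}.\tag{14}$$
The commutator again has width $w$.

*Step 2: decomposition of $H$.* For each power of two $\ell$, let
$$\mathcal N_\ell=\{(i,j):|\lfloor i/\ell\rfloor-\lfloor j/\ell\rfloor|\le1\}.$$
These sets increase with $\ell$. For $\ell\ge M$, put
$$H_\ell=\sum_{(i,j)\in\mathcal N_{2\ell}\setminus\mathcal N_\ell}P_iHP_j.$$
This map has width $4\ell$. We claim that $\|H_\ell\|_{q\to p}\le C\ell^{-\beta}$.

Only pairs with $|i-j|>\ell$ occur, so polynomial terms contribute nothing. In particular, $H_\ell=0$ for even $q$.

For other $q$, let $J_a=[a\ell,(a+1)\ell)\cap\mathbb Z$ and $P_{J_a}=\sum_{j\in J_a}P_j$. The set $\mathcal N_{2\ell}\setminus\mathcal N_\ell$ is a union of squares $J_a\times J_b$ with $a-b\in\{\pm2,\pm3\}$. Fix one of these four differences. The corresponding part $\tilde G$ of $G_A$ is a direct sum of blocks $P_{J_a}G_AP_{J_b}$.

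If $a>b$, apply Lemma 3 with $\Psi=G_AP_{J_b}$, $r=\max J_b$ and distance $\ell$. Different blocks use disjoint sets of the $K_j$. If $a<b$, do the same with the order of the layers reversed. Merging the sequences from all blocks and using (4), we obtain one sequence, independent of $s$, with
$$\sigma_i(\tilde G)\le C\min(1,y_i/s)^q,\qquad\sum_iy_i^q\le C\ell^{-q-1}.$$
By (3) and Hölder's inequality,
$$\int_0^\infty s^{q-3}|\operatorname{Tr}(X'^T\tilde GXG_B)|\,ds\le C\sum_i\sigma_i(X')\sigma_i(X)y_i^{q-2}\le C\ell^{-\beta}\|X'\|_q\|X\|_q.$$
In view of (12), this proves the claim.

*Step 3: summation.* The remainder $H-\sum_{\ell\ge M}H_\ell$ has width $4M$, and its norm is at most $C$ by Lemma 1 and Step 2. Applying (14) twice to every piece gives the second assertion. Applying it once gives the bound $C\sum_\ell\ell^{-\beta}\min(1,\ell/d)$, which is at most $C\sqrt{\omega(d)}$ by Cauchy–Schwarz. ∎

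### D. Decay Rate

The following lemma takes the place of strong convexity.

**Lemma 6.** *Let $A,B$ be tridiagonal, $D=A-B$, $d\ge3$ and $X=\Phi D$. For every $\varepsilon>0$,*
$$\|Q_{4d}D\|_q^q\le\varepsilon\|D\|_q^q+C_\varepsilon\langle X,HX\rangle.$$

*Proof.* Write $Q=Q_{4d}$. Jensen's inequality gives $\|D^4u\|\ge\|Du\|^4$ for unit vectors $u$. By the min–max principle, $n(QD,t)\le n(QD^4,t^4)$. Since $\Phi=1$ on the layers $j\ge4d-3$, we also have $QD^4=QD\,XDX$.

Let $\Pi_A,\Pi_B$ be the spectral projections of $A,B$ onto $[-\tau,\tau]$. Then $\|\Pi_BD\Pi_A\|\le2\tau$, and
$$XDX=X(\Pi_BD\Pi_A)X+(X\Pi_B^\perp)DX+X\Pi_BD(\Pi_A^\perp X).$$
Using (2) and $\sigma_i(X)\le\sigma_i(D)$, we obtain for every $\Lambda>0$
$$n\big(QD,(4\Lambda^3)^{1/4}\tau\big)\le9\,n(D,\Lambda\tau)+n(X\Pi_B^\perp,\tau)+n(\Pi_A^\perp X,\tau).$$
The last two terms sum to at most $\tau^{-2}(\|X\Pi_B^\perp\|_F^2+\|\Pi_A^\perp X\|_F^2)$. Integrating against $q\tau^{q-1}d\tau$ gives
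$$(4\Lambda^3)^{-q/4}\|QD\|_q^q\le9\Lambda^{-q}\|D\|_q^q+\frac q{q-2}\sum_{a,b}\big(|\lambda_a|^{q-2}+|\mu_b|^{q-2}\big)(u_a^TXv_b)^2.$$
By (7), the last term is at most $C\langle X,HX\rangle$. Taking $\Lambda$ large finishes the proof. ∎

*Proof of the upper bound in Theorem 1.* Scale the data so that $\max(\|Y\|_q,\|Y'\|_q)=1/3$. Define
$$z(d)=\|Q_dZ\|_q,\qquad\zeta(d)=\omega(d)^{1/(q-2)},\qquad u(d)=z(d)/\zeta(d).$$
By (13), $cd^{-\theta}\le\zeta(d)\le C$. Also $\zeta(4d)\ge c\,\zeta(d)$.

Fix $d\ge4$ and put
$$D=Q_dZQ_d,\qquad A=Y'+D,\qquad B=Y',\qquad H=H_{A,B}.$$
Then $\|A\|_q\le1$, $\|D\|_q\le z(d)$ and $Q_{d+1}D=Q_{d+1}Z$. The last identity says that $Q_{d+1}(A-Y)=0$. By (6) and Lemma 4,
$$HD=\Delta+S,\qquad S=f(A)-f(Y),\qquad\|\Phi S\|_p\le C\zeta(d)^{q-1}.\tag{15}$$

Since $\Phi^2D=\Phi^2Z$, property (5) gives $\langle\Phi^2D,\Delta\rangle=0$. Expanding the double commutator, we find
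$$E:=\langle\Phi D,H\Phi D\rangle=\langle\Phi D,\Phi S\rangle-\tfrac12\langle D,[\Phi,[\Phi,H]]D\rangle.$$
Lemma 5 and (15) now give
$$E\le C\zeta(d)^q\big(u(d)+u(d)^2\big).\tag{16}$$
Insert this into Lemma 6, with $\varepsilon$ small enough, and divide by $\zeta(4d)^q$:
$$u(4d)^q\le\tfrac12u(d)^q+C\big(u(d)+u(d)^2\big)\le\tfrac34u(d)^q+C'.$$
The last step uses $q>2$. Since $u(4)\le C$, the sequence $u(4^j)$ is bounded by a constant depending only on $p$.

For $d=4^j$, we therefore have $z(d)\le C\zeta(d)$ and, by (16), $E\le C\zeta(d)^q$. By (15),
$$\Phi\Delta=H\Phi D+[\Phi,H]D-\Phi S.$$
Lemmas 1 and 5 yield
$$\|\Phi\Delta\|_p\le C\sqrt E+C\zeta(d)^{(q-2)/2}z(d)+C\zeta(d)^{q-1}\le C\zeta(d)^{q/2}.$$
For $R\ge12$, take the largest $d=4^j$ with $3d\le R$, so that $Q_R\Phi=Q_R$. The result follows from (13), because
$$\min(2,\beta)\cdot\frac q{2(q-2)}=\gamma.$$
For $R<12$, use $I_p(R)\le2$. ∎

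## V. Extremal Instances

The two branches of $\gamma$ arise from different mechanisms. Part A proves $I_p(R)\ge cR^{-q/(q-2)}$ for all $q>2$. Part B proves $I_p(R)\ge cR^{-(q+1)/2}$ for $2<q<4$. Since $\gamma=q/(q-2)$ for $q\ge4$, these complete the proof of Theorem 1. Part C proves Theorem 2(b).

### A. A Chain of Singular Blocks

Here the perturbation is passed along a chain of blocks, each of which resists leaving rank one. In this part we use $2N\times2N$ matrices without dilating them.

Partition the indices into *sites*: $S_0=\{1\}$, $S_x=\{2x,2x+1\}$ for $0<x<N$, and $S_N=\{2N\}$. Let $\Omega$ consist of the diagonal and all positions joining consecutive sites. Let $O$ act as $\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ on each two-element site, and as the identity on the end sites. For $j=(j_0,\dots,j_N)$, put
$$V(j)=\bigoplus_{x=1}^N\begin{pmatrix}1+j_{x-1}&1\\1&1-j_x\end{pmatrix},\qquad W(j)=OV(j)O^T.$$
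On an interior site $S_x$, the diagonal block of $W(j)$ is $\begin{pmatrix}1&-j_x\\-j_x&1\end{pmatrix}$. The only observed entries that depend on $j$ are the two corners, $1+j_0$ and $1-j_N$.

Fix $j_0=\varepsilon$ and $j_N=0$, and minimize $\psi(V(j))$ over the other coordinates. Stationarity says that the diagonal block of $\nabla\psi(V)$ on each site is a multiple of the identity. Hence $\nabla\psi(W)=O\nabla\psi(V)O^T$ is supported on $\Omega$, and the minimizing $W(j)$ is the completion. For $\varepsilon=0$, the minimizer is $j=0$.

The $x$-th block of $V(j)$ has eigenvalues $2+\delta_x+e_x$ and $\delta_x-e_x$, where
$$\delta_x=\frac{j_{x-1}-j_x}2,\qquad e_x=\sqrt{1+\tfrac14(j_{x-1}+j_x)^2}-1\ge0.$$
Let $\lambda=p2^{p-1}$. Since $\sum_x\delta_x=\varepsilon/2$ is fixed, we are minimizing $\sum_x\ell_x$, where
$$\ell_x=|2+\delta_x+e_x|^p+|\delta_x-e_x|^p-2^p-\lambda\delta_x.$$
Let $t_x$ be $\delta_x$ clipped to $[0,2]$. The tangent lines of $|\cdot|^p$ at $2$ and at $t_x$ give
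$$\ell_x\ge\lambda e_x+|\delta_x-e_x|^p\ge t_x^p.\tag{17}$$

Put $\bar\delta=\varepsilon/(2N)$, and choose $\varepsilon>0$ so that $3\varepsilon^2=\bar\delta^p$. Then $\varepsilon=cN^{-p/(2-p)}<1/N$. The linear profile $j_x=\varepsilon(1-x/N)$ has $\delta_x=\bar\delta$ and $e_x\le\varepsilon^2/2\le\bar\delta$. For this profile, Taylor's theorem gives
$$\ell_x\le\lambda e_x+(\bar\delta+e_x)^2+\bar\delta^p\le3\varepsilon^2+\bar\delta^p=2\bar\delta^p.$$
By (17), the minimizer satisfies $\sum_xt_x^p\le2N\bar\delta^p<1$. In particular $\delta_x\le t_x$ for all $x$. For $x\le4^{-q}N$, Hölder's inequality gives
$$\varepsilon-j_x\le2\sum_{y\le x}t_y\le2x^{1/q}(2N)^{1/p}\bar\delta\le\varepsilon/2.$$

Take $N=\lceil2\cdot4^qR\rceil$. The sites $S_R,\dots,S_{2R}$ are at distance at least $R$ from the changed entry. Pinching onto them shows that the two completions differ there by at least $R^{1/p}\varepsilon/2$. Both completions have norm at most $CN^{1/p}$. Hence $I_p(R)\ge cR^{-p/(2-p)}$. ∎

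### B. A Cycle with an Amplifier

Here a weak signal crosses a long path and is then magnified by one large singular value. Let $2<q<4$ and $N=R+2$.

*The path.* Let $T$ be the weighted adjacency matrix of a path $v_1,\dots,v_{2N}$ with consecutive weights
$$1,\ \sqrt N,\ N,\ \dots,\ N,\ \sqrt N,\ 1.$$
Odd vertices are rows, and $\|T\|_q\le4N^\theta$. Write $v=v_{2N}$.

The matrix $T$ is the dilation of $B=\Theta B_0\Theta$, where $B_0$ is bidiagonal with unit entries and $\Theta=\operatorname{diag}(1,\sqrt N,\dots,\sqrt N,1)$. The entries of $B_0^{-1}$ lie in $\{0,\pm1\}$, so $\|B^{-1}\|_F\le\operatorname{Tr}\Theta^{-2}\le3$. The product of all the weights equals $(\det B)^2$. Cramer's rule therefore gives
$$v_1^T(T-is)^{-1}v=\pm\prod_{k=1}^N\big(1+s^2/\sigma_k(B)^2\big)^{-1},$$
with a sign independent of $s$. The product is at least $e^{-9s^2}$. By (12),
$$|v_1^Tf(T)v|\ge c.\tag{18}$$

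*The amplifier.* Put $\Lambda=16N^\theta$, and choose $\alpha\in(0,\pi/6)$ with $\sin\alpha=\frac12\Lambda^{-(q-2)/2}$. Replace the first row by two rows $a_1,a_2$, and add a column $a_3$. In $T$, the role of the first vertex is now played by the unit vector $v_1$, where
$$v_1=\cos\alpha\,a_1-\sin\alpha\,a_2,\qquad w=\sin\alpha\,a_1+\cos\alpha\,a_2.$$
Writing $x\vee y=xy^T+yx^T$, define
$$Y(t)=T+\Lambda\,w\vee a_3+t\,a_1\vee v.$$
Let $\Omega$ be the support of $Y(1)$. Let $t_*$ minimize the convex and coercive function $F(t)=\frac1{2q}\|Y(t)\|_q^q$. Its derivative is $F'(t)=a_1^Tf(Y(t))v$.

We claim that
$$c\le|t_*|\le\Lambda/2.\tag{19}$$
For the upper bound, pinch onto the spans of $\{w,a_3\}$ and $\{v_1,v\}$:
$$2\Lambda^q+2|t_*\cos\alpha|^q\le\|Y(t_*)\|_q^q\le\|Y(0)\|_q^q=2\Lambda^q+\|T\|_q^q.$$
Hence $|t_*|\le2\|T\|_q\le\Lambda/2$.

For the lower bound, we may assume $|t_*|\le1$. For $|t|\le1$, we have
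$$\|Y(t)v_1\|\le2,\qquad\|Y(t)v\|\le2,\qquad\|Y(t)w\|\le2\Lambda.$$
Since $q<4$, Jensen's inequality gives $x^T|Y(t)|^{q-2}x\le\|Y(t)x\|^{q-2}$ for unit vectors $x$. As $a_1=\cos\alpha\,v_1+\sin\alpha\,w$, it follows that
$$a_1^T|Y(t)|^{q-2}a_1+v^T|Y(t)|^{q-2}v\le C(1+\Lambda^{q-2}\sin^2\alpha)\le C.$$
Apply (6) and (8) to the pair $Y(t_*),Y(0)$, whose difference is $t_*\,a_1\vee v$. This gives $|F'(t_*)-F'(0)|\le C|t_*|$. But $F'(t_*)=0$, while $|F'(0)|=\cos\alpha\,|v_1^Tf(T)v|\ge c$ by (18). This proves (19).

*The response.* Put $Y=Y(t_*)$ and $W=f(Y)$. Direct computation gives
$$(Y^2-\Lambda^2)w=t_*\sin\alpha\,Yv,\qquad w^TYv=t_*\sin\alpha,\qquad\|Yv\|^2=1+t_*^2\le\Lambda^2/2.$$
For $2<q<4$, we have the scalar inequality $\big||x|^{q-2}-\Lambda^{q-2}\big|\le\Lambda^{q-4}|x^2-\Lambda^2|$. Since $w^TWv=\langle|Y|^{q-2}w,Yv\rangle$, it yields
$$\big|w^TWv-\Lambda^{q-2}t_*\sin\alpha\big|\le\Lambda^{q-4}|t_*|\sin\alpha\,\|Yv\|^2\le\tfrac12\Lambda^{q-2}|t_*|\sin\alpha.$$
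By (19), $|w^TWv|\ge c\Lambda^{(q-2)/2}$.

Let $\Sigma$ be diagonal, equal to $-1$ on $v_{N+1},\dots,v_{2N}$ and to $1$ elsewhere. By (1), both $W$ and $W'=\Sigma W\Sigma=f(\Sigma Y\Sigma)$ are the completions of their restrictions to $\Omega$.

Only the edges $v_Nv_{N+1}$ and $a_1v$ change sign, and on the second edge $W$ equals $F'(t_*)=0$. The two data sets thus differ in a single entry, which is at distance at least $R$ from $v$. Finally, $\|W'\|_p=\|W\|_p\le\|Y(0)\|_q^{q-1}\le C\Lambda^{q-1}$. Therefore
$$I_p(R)\ge\frac{2|w^TWv|}{\|W\|_p}\ge c\Lambda^{-q/2}\ge cR^{-(q+1)/2}.\qquad∎$$

### C. A Path

Take a path on $n=4R$ vertices and put $\vartheta=\pi/(n+1)$. Let $Y$ be its adjacency matrix divided by $2\cos\vartheta$, and let $W=f(Y)$. The eigenvalues of $Y$ are $\pm\cos(k\vartheta)/\cos\vartheta$ for $1\le k\le2R$. Since $\tan x\ge x$ on $[0,\pi/2)$, their moduli are at most $e^{-(k^2-1)\vartheta^2/2}$.

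Write $W=W^{(1)}+W^{(2)}$, where $W^{(1)}$ is the part belonging to the eigenvalues $\pm1$. Then $\|W^{(1)}\|_p\le2$, and
$$W^{(1)}_{xy}=\frac4{n+1}\sin(x\vartheta)\sin(y\vartheta)\quad(x-y\text{ odd}),\qquad\|W^{(2)}\|_p^p\le2\sum_{k\ge2}e^{-q(k^2-1)\vartheta^2/2}.$$
The block $\{x\le R,\ y>2R\}$ of $W^{(1)}$ has Frobenius norm at least an absolute constant $c_1>0$. If $R\sqrt{p-1}\le c_0$, then $q\vartheta^2\ge\pi^2/(25c_0^2)$. For a small absolute $c_0$, this gives $\|W^{(2)}\|_p\le c_1/2$.

Now reverse the sign of the observation on the middle edge. As in Part B, the completion changes by a diagonal sign conjugation, which negates this block. The vertices $x\le R$ are at distance at least $R$ from that edge. Hence $I_p(R)\ge c_1/(2+c_1)$. Decreasing $c_0$ if necessary proves Theorem 2(b). ∎

## VI. Conclusion

For every $1<p<2$, the completion selected by Schatten-$p$ mirror descent is governed by nearby observations. The worst-case influence of distant data decays polynomially with exponent exactly $\gamma(p)$, and the extremal mechanism changes at $p=(7+\sqrt{17})/8$. Near $p=1$, the method carries information over distances of order $(p-1)^{-1/2}$. On patterns of much larger diameter it can be run in independent pieces, but it need not behave like nuclear norm minimization.

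We have not determined whether the logarithm at $p_c$ is necessary. For finite training times, we proved only the time-averaged bound of Theorem 2(c). Whether individual iterates obey the sharper rate of Theorem 1 remains open.
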